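# A Zero–One Law for the Oracle Property of the Weighted Mnet under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates in regression are often nearly collinear, and the weighted Mnet penalty was designed for this situation. Kim [2014] showed for twice differentiable convex losses that the weighted Mnet estimator equals the oracle weighted ridge estimator with probability tending to one. That theorem assumes a sparse Riesz condition and a negligible ridge bias. We remove both assumptions and prove a converse. For sub-Gaussian covariates with an arbitrary, possibly singular, covariance matrix, the probability of the oracle event tends to one when a deterministic selection margin stays positive, and to zero when it stays negative. The penalty level has to dominate $\sqrt{\log p/n}+d/n$, where $d$ is the effective dimension of the oracle ridge fit, and neither term can be dropped. For groups of highly correlated Gaussian covariates we find the signal threshold with its exact constant. The zero–one law also covers the Mnet, sparse Laplacian, SCAD and MCP estimators.

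**Keywords:** weighted Mnet penalty, convex loss, oracle ridge estimator, collinearity, zero–one law

# 1 Introduction

## 1.1 Overview

A concave penalty tends to keep one member of a group of highly correlated covariates and discard the others. A quadratic penalty counteracts this by spreading the coefficient over the group. The weighted Mnet of Kim and Jeon [2014] combines the two, with weights that grow with the correlations.

The oracle property of this estimator for general convex losses is Theorem 2 of Kim [2014]. It requires the sparse eigenvalues of the Hessian to be bounded away from zero and infinity, and the ridge bias to be negligible. It therefore says nothing when correlations approach one, when groups grow, or when the ridge penalty is what makes selection succeed. It also gives no converse. Guo et al. [2020] remarked that sufficient and nearly necessary conditions for selection consistency were lacking for nonconvex penalized methods in general.

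This paper makes three contributions.

- We define a selection margin whose sign decides whether the global minimizer has the oracle property (Theorem 1). No eigenvalue bound, irrepresentable condition or restriction of the parameter space is needed, and the ridge bias may be large. The order required of the penalty level cannot be lowered (Proposition 1).
- We give an explicit sufficient condition that contains the population form of Kim's conditions (Corollary 1). It allows identical signal covariates and coefficients far below $n^{-1/2}$.
- We find the exact signal threshold for grouped designs of the type used in Kim's simulations (Theorem 2).

## 1.2 Outline of the paper

Section 2 reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

# 2 Literature Review: Oracle Properties on High Dimensions

## 2.1 Sparse penalized methods

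For least squares, Zhang [2010] and Zhang and Zhang [2012] proved oracle properties of local and global solutions under conditions of sparse eigenvalue type. Fan et al. [2014, 2018] treated general losses under restricted or localized eigenvalue conditions. For generalized linear models with $s$ signal covariates, Loh and Wainwright [2017] showed that the oracle estimator is the only stationary point in an $l_1$ ball. They need $n\gtrsim s^3\log p$ and a smallest covariance eigenvalue that dominates the concavity of the penalty.

The closest results without eigenvalue conditions are those of Shen et al. [2012] for $l_0$ and truncated $l_1$ likelihoods, and of Guo et al. [2020] and Roy et al. [2023] for best subset selection. Their conditions measure the separation from a wrong model per wrongly chosen variable, and we borrow this normalization. Those estimators have no ridge term, and the separation is zero as soon as two signal covariates coincide.

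## 2.2 Penalties for highly correlated covariates

Huang et al. [2011, 2016] gave sufficient conditions under which the sparse Laplacian and Mnet estimators equal their oracle versions for the squared loss. Huang et al. [2011] allow a singular Gram matrix. They require instead that the criterion be strictly convex, or that the regularized Gram matrix satisfy a sparse Riesz condition tied to the concavity parameter.

Kim [2014] minimizes over a set of sparse vectors on which the restricted Hessian has eigenvalues in a fixed interval $[\rho_*,\rho^*]$ with $\rho_*>0$. The oracle estimator $\hat\beta^o$ is assumed to have gradient $O_p(\sqrt{\log p/n})$ and to satisfy
$$\min_{j\in\mathcal A}|\hat\beta^o_j|\gg\lambda_1\gg\sqrt{\log p/n}+\lambda_2w^*\|\hat\beta^o\|_2,$$
where $\mathcal A$ is the true support and $w^*$ is the largest weight.

# 3 Theoretical Properties: Weighted Mnet Penalty under Arbitrary Correlation

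## 3.1 Definition of the estimator

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)$, with $x\in\mathbb R^p$ and $p\ge2$. The distribution and all tuning parameters may depend on $n$. Put
$$L_n(\beta)=\frac1n\sum_{i=1}^n l(y_i,x_i'\beta),\quad L=EL_n,\quad H=\nabla^2L,\quad \Sigma=Exx',\quad \|v\|_\Sigma^2=v'\Sigma v.$$
For a deterministic positive semidefinite matrix $\Omega$ and deterministic $c_j>0$, define
$$Q_n(\beta)=L_n(\beta)+\beta'\Omega\beta,\qquad F_n(\beta)=Q_n(\beta)+\sum_{j=1}^pJ_j(\beta_j),\qquad J_j(t)=J_{\lambda_1}(c_j|t|).$$
Let $Q$ and $F$ be their expectations.

The weighted Mnet corresponds to $\Omega=\lambda_2\,\mathrm{diag}(w_1,\dots,w_p)$ and $c_j=(1+\lambda_2)w_j$. Its estimator is $\hat\beta^{wM}=(1+\lambda_2)\arg\min_\Theta F_n$. Taking $c_j=1$ and a suitable $\Omega$ gives the Mnet, sparse Laplacian, SCAD and MCP criteria.

Fix a minimizer $\beta^*$ of $L$, with support $\mathcal A$ of size $s\ge1$. We take
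$$\Theta=\{\beta:|\mathrm{supp}(\beta)\setminus\mathcal A|\le k_0\}$$
for any $1\le k_0\le p$. The main case is $k_0=p$, that is, $\Theta=\mathbb R^p$. Smaller values are allowed for comparison with Kim's restricted estimator.

## 3.2 Oracle weighted ridge estimator and selection margin

Let $\mathbb R^{\mathcal A}$ be the space of vectors supported in $\mathcal A$. Let $\hat\beta^o$ and $\beta^o$ minimize $Q_n$ and $Q$ over $\mathbb R^{\mathcal A}$. The oracle weighted ridge estimator is $\hat\beta^{ow}=(1+\lambda_2)\hat\beta^o$. The oracle event is
$$\mathcal O_n=\{\hat\beta^o\text{ is the unique minimizer of }F_n\text{ over }\Theta\text{ and has support }\mathcal A\}.$$
For the weighted Mnet, this says that $\hat\beta^{wM}=\hat\beta^{ow}$ and that the selected set is $\mathcal A$.

Under condition B1 below, $J_j$ increases strictly up to $t_j=a\lambda_1/c_j$ and then equals $\tau=J_{\lambda_1}(a\lambda_1)$. Put
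$$N(\beta)=\sum_{j\notin\mathcal A}J_j(\beta_j),\qquad U(\beta)=\{j\in\mathcal A:|\beta_j|<t_j\}.$$
For $\beta\in\Theta$ and $U\subset U(\beta)$, put
$$\Psi(\beta,U)=Q(\beta)-Q(\beta^o)+N(\beta)-\sum_{j\in U}\{\tau-J_j(\beta_j)\},\qquad D(\beta,U)=N(\beta)+\tau|U|.$$
Thus $D/\tau$ is a soft count of selection errors. The **selection margin** is
$$\Gamma=\inf\{\Psi(\beta,U)/D(\beta,U):D(\beta,U)>0\}.$$

**Remark.** We have $\Gamma\ge0$ if and only if $\beta^o$ minimizes $F$ over $\Theta$ and has support $\mathcal A$. To see this, note that $F(\beta)=Q(\beta^o)+s\tau+\Psi(\beta,U(\beta))$ and $\Psi(\beta,U)\ge\Psi(\beta,U(\beta))$. It remains to check that either statement forces $U(\beta^o)=\emptyset$. The first does so because otherwise $\Psi(\beta^o,U(\beta^o))<0$. The second does so because $0<|\beta^o_j|<t_j$ implies $\partial_jF(\beta^o)\ne0$.

## 3.3 Oracle property

Let $V=\Sigma+\Omega$, and let
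$$d=\max\{1,\mathrm{tr}(V_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AA}})\}\le s$$
be the effective dimension. In the following conditions $a>0$, $K\ge1$ and the positive function $\mu$ do not depend on $n$.

**B1 (Penalty).** $J_\lambda(t)=\int_0^t\dot J_\lambda$, where $\dot J_\lambda$ is continuous and nonincreasing, $\dot J_\lambda(0+)=\lambda$, $\dot J_\lambda(t)\ge(\lambda-t/a)_+$, and $\dot J_\lambda(t)=0$ for $t\ge a\lambda$. The matrix $V$ is nonsingular and $V_{jj}\le Kc_j^2$.

**B2 (Covariates).** $E\exp\{(x'v)^2/K^2\}\le2$ whenever $\|v\|_\Sigma\le1$, and $\|\beta^*\|_\Sigma\le K$.

**B3 (Loss).** $l(y,\cdot)$ is nonnegative and convex, with derivatives $\dot l$ and $\ddot l$, and $El(y,0)^2\le K$. For some $M$ with $EM(y)^{10}\le K$,
$$|\dot l(y,0)|+\ddot l(y,0)\le M(y),\qquad |\ddot l(y,t)-\ddot l(y,u)|\le M(y)e^{K(|t|\vee|u|)}|t-u|.$$
Moreover $H(\beta)\succeq\mu(R)\Sigma$ whenever $\|\beta\|_\Sigma\le R$.

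**B4 (Penalty level).** $\lambda_1\gg r_n:=\sqrt{\log p/n}+d/n$, and $s\lambda_1^2\le K$.

The penalty class in B1 is Kim's. For the weighted Mnet with $\lambda_2>0$, $w_j\ge1$ and $Ex_j^2\le K$, the requirements on $V$ hold for every $\Sigma$.

The last part of B3 compares $H$ with $\Sigma$ and does not restrict correlation. By B2 and the Cauchy–Schwarz inequality, it holds whenever $\ddot l(y,t)$ is bounded away from zero on bounded sets of $t$, uniformly in $y$. So B3 covers the squared, logistic, exponential and Poisson deviance losses, under moment bounds on $y$.

A bound $s\lambda_1^2=O(1)$ is automatic when $\Gamma\ge0$, because $\Psi(0,\mathcal A)\ge0$ gives $s\tau\le L(0)$.

**Theorem 1.** *Assume B1–B4.*

*(i) If $\liminf\Gamma>0$, then $\Pr(\mathcal O_n)\to1$.*

*(ii) If $\limsup\Gamma<0$, then $\Pr(\mathcal O_n)\to0$.*

Away from the boundary $\Gamma\to0$, the estimator therefore has the oracle property exactly when its population version does. Uniform convergence of $F_n$ to $F$ would not give this, since competing models may differ in criterion value by only $\lambda_1^2$, which can be far below $n^{-1/2}$.

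**Remark.** A large constant can replace $\gg$ in B4. For each $\delta>0$ there is $C=C(\delta,a,K,\mu)$ such that, when $\lambda_1\ge Cr_n$, we have $\Pr(\mathcal O_n)\ge1-\delta$ if $\Gamma\ge\delta$, and $\Pr(\mathcal O_n)\le\delta$ if $\Gamma\le-\delta$. Otherwise there would be counterexamples with $\lambda_1/r_n\to\infty$, and hence $n\to\infty$, contradicting Theorem 1. In particular, $\lambda_1$ may have the usual order $\sqrt{\log p/n}$ when $d^2\lesssim n\log p$.

Both terms of $r_n$ are needed.

**Proposition 1.** *In each of the following cases there are models that satisfy B1–B3, $s\lambda_1^2\to0$ and $\liminf\Gamma\ge1/2$, and yet $\Pr(\mathcal O_n)\to0$:*

*(a) $\lambda_1=\sqrt{\log p/n}\gg d/n$;*

*(b) $\lambda_1=d/(3n)\gg\sqrt{\log p/n}$.*

## 3.4 Comparison with the sparse Riesz condition

Let $\rho_*\ge0$ be the largest number with $\|v\|_\Sigma^2\ge\rho_*\|v_{\mathcal A}\|_2^2$ for all $v\in\Theta$. It may be zero. Let $b^2=Q(\beta^o)-\inf_\Theta Q$, with $b\ge0$, be the gain in ridge risk available from the noise covariates.

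**Corollary 1.** *For the weighted Mnet, assume B1–B3 and*
$$b\ll\lambda_1\ll\min_{j\in\mathcal A}(\rho_*+\lambda_2w_j)^{1/2}|\beta^o_j|.\tag{3.1}$$
*Then $s\lambda_1^2\to0$ and $\liminf\Gamma\ge1/2$. Hence $\Pr(\mathcal O_n)\to1$ if $\lambda_1\gg r_n$. Condition (3.1) holds in particular if*
$$\rho_*\ge1/K,\qquad \lambda_2w^*\|\beta^*\|_2\ll\lambda_1\ll\min_{j\in\mathcal A}|\beta^*_j|.\tag{3.2}$$

Condition (3.2) is the population form of Kim's conditions, without the upper eigenvalue bound. Condition (3.1) is much weaker. For example, if the noise covariates are centered and independent of $(y,x_{\mathcal A})$, Jensen's inequality gives $b=0$ for every $\lambda_2$.

Suppose in addition that the signal covariates are $s$ identical copies of a variable $z$, where the law of $(y,z)$ is fixed and $z$ has a nonzero effect. Take $w_j=s$ on $\mathcal A$ and fix $\lambda_2>0$. Then $d=1$ and $|\beta_j^o|\asymp1/s$, so any $\lambda_1$ with $\sqrt{\log p/n}\ll\lambda_1\ll s^{-1/2}$ gives the oracle property. This covers all $s=o(n/\log p)$, although $\Sigma$ is singular, its largest eigenvalue grows with $s$, and the ridge bias does not vanish.

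## 3.5 Groups of highly correlated covariates

Let $\mathcal A$ be partitioned into groups $\mathcal A_h$ of sizes $m_h\ge2$, with
$$x_j=z_h+\sigma_h\epsilon_j^x,\qquad j\in\mathcal A_h,\quad\sigma_h\ge0.$$
Here $(z_h)$ is centered Gaussian with covariance at least $I/K$, and the $\epsilon^x_j$ are standard normal, independent of each other and of $(z_h)$. Given the group averages $\bar x_h$, the response is independent of $x_{\mathcal A}$. The noise covariates are centered and independent of $(y,x_{\mathcal A})$, with arbitrary correlations among themselves.

Let the weights equal $w_{(h)}\in[1,Km_h]$ on $\mathcal A_h$. By symmetry, $\beta^o$ has a common value $\beta^o_{(h)}$ on $\mathcal A_h$. Put
$$\kappa_h=\frac{\sigma_h^2}{2}E\ddot l(y,x'\beta^o)+\lambda_2w_{(h)},\qquad \Lambda=\frac1\tau\min_h\frac{m_h}{m_h-1}\,\kappa_h\,(\beta^o_{(h)})^2.$$

**Theorem 2.** *For the weighted Mnet in this model, assume B1–B4, $\max_h\sigma_h\to0$, $0<\lambda_2\to0$ and $s\lambda_1^2\to0$. Then $\Pr(\mathcal O_n)\to1$ if $\liminf\Lambda>1$, and $\Pr(\mathcal O_n)\to0$ if $\limsup\Lambda<1$.*

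For the MCP, $\tau=a\lambda_1^2/2$. With exact copies, the threshold for group $h$ is therefore
$$|\beta^o_{(h)}|=\lambda_1\sqrt{\frac{a(m_h-1)}{2\lambda_2w_{(h)}m_h}},$$
whatever the loss. The formula for $\kappa_h$ shows how the weighted ridge penalty takes the place of variation within a group.

# 4 Concluding remarks

The oracle property of the weighted Mnet is decided by the sign of a population margin, for every covariance matrix. Our assumptions are on the distribution of the data, whereas Kim [2014] assumes bounds on the random Hessian and on the oracle estimator. The two sets of hypotheses are thus not formally nested, and Corollary 1 compares them at the population level.

Like Kim's theorem, our results concern global minimizers with deterministic weights, and they make no claim about computation. The cases $\Gamma\to0$ and $\lambda_1\le Cr_n$ are not decided here.

# Appendix

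We use the following notation.

- $C$ and $c$ are positive constants depending only on $a,K,\mu$ and the fixed radius $R$ in use. $P_n$ is the sample mean, $P$ is the expectation, and $H_n=\nabla^2L_n$.
- $\|v\|^2=v'Vv$, $\ [v]^2=\|v\|^2+N(v)$, $\ \|v\|_n^2=P_n(x'v)^2$, and $k(v)=|\mathrm{supp}(v)\setminus\mathcal A|$.
- $\varphi(v)=Q(\beta^o+v)-Q(\beta^o)$, $\ G=\nabla^2Q(\beta^o)$, and $e=\hat\beta^o-\beta^o$.
- For $S\subset\mathcal A^c$, $E_S$ is the $G$-orthogonal complement of $\mathbb R^{\mathcal A}$ in $\mathbb R^{\mathcal A\cup S}$. For $S\subset\mathcal A$, it is the $G$-orthogonal complement of $\mathbb R^{\mathcal A\setminus S}$ in $\mathbb R^{\mathcal A}$. In both cases $\dim E_S=|S|$.
- For $U\subset\mathcal A$, $\Pi_U$ is the $G$-orthogonal projection of $\mathbb R^{\mathcal A}$ onto $E_U$. Note that $(\Pi_Ue)_j=e_j$ for $j\in U$, and that $\Pi_{\mathcal A}$ is the identity.

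B1 gives $a\lambda_1^2/2\le\tau\le a\lambda_1^2$, and $J_j(t)\ge\lambda_1c_j|t|/2$ for $|t|\le t_j$. B4 gives
$$s\tau\le aK,\qquad s\log p=o(n),\qquad d^3/n^2\le K\{d/(n\lambda_1)\}^2\to0.$$

By B3, $|\dot l(y,t)|+\ddot l(y,t)\le CM(y)e^{C|t|}$. Hölder's inequality, B2 and B3 then give, for $\|\beta\|,\|\tilde\beta\|\le R$,
$$cV\preceq\nabla^2Q(\beta)\preceq CV,\qquad |v'\{H(\beta)-H(\tilde\beta)\}v|\le C\|\beta-\tilde\beta\|\,\|v\|^2.\tag{1}$$
Since $\nabla L(\beta^*)=0$ and $L\ge0$, B3 and convexity give $L(\beta)\ge c(\|\beta\|_\Sigma-K-1)$. So $Q(\beta)\le R$ implies $\|\beta\|\le C$. In particular $\|\beta^o\|\le C$ and $cV\preceq G\preceq CV$. By (1), there is $c_0>0$ with
$$\varphi(v)\ge2\varphi(v/2)+c_0\|v\|^2\qquad(\|v\|\le R).\tag{2}$$

## Proof of Theorem 1

Lemmas 3 and 5 below show the following. With probability tending to one, $\hat\beta^o$ exists and is unique, and $\|e\|=o_p(1)$. Uniformly over $[\beta]\le R$, $[v]\le R$ and $U\subset\mathcal A$,
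$$v'H_n(\beta)v\ge v'H(\beta)v-o_p(1)[v]^2,\qquad L_n(\beta)\ge L(\beta)-o_p(1),\tag{3}$$
$$|\{\nabla Q_n(\hat\beta^o)-\nabla Q(\beta^o)\}'v|\le o_p(1)[v]^2,\qquad \|\Pi_Ue\|^2\le o_p(1)\,\tau|U|.\tag{4}$$
Expand $Q_n$ at $\hat\beta^o$ and $Q$ at $\beta^o$, with integral remainders. By (1), (3) and (4), uniformly over $[v]\le R$,
$$Q_n(\hat\beta^o+v)-Q_n(\hat\beta^o)\ge\varphi(v)-o_p(1)[v]^2.\tag{5}$$

**Part (i).** Let $\Gamma\ge\delta>0$. We show that, with probability tending to one, every $\beta\in\Theta$ with
$$F_n(\beta)\le Q_n(\hat\beta^o)+s\tau\tag{6}$$
satisfies $\beta=\hat\beta^o$ and $U(\beta)=\emptyset$. Since $\hat\beta^o$ satisfies (6), this implies $\mathcal O_n$.

*Step 1: localization.* With probability tending to one, the right side of (6) is at most $L_n(0)+s\tau\le C_1$, a constant. Then $L_n(\beta)+\beta'\Omega\beta+N(\beta)\le C_1$. Choose $R_1$ such that $L\ge C_1+1$ where $\|\cdot\|_\Sigma=R_1$.

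If $\|\beta\|_\Sigma>R_1$, take $t<1$ with $\|t\beta\|_\Sigma=R_1$. Then $[t\beta]^2\le R_1^2+C_1$, and $L_n(t\beta)\le C_1$ by convexity. This contradicts (3). Hence $[\beta]^2\le R_1^2+C_1$.

*Step 2: transfer to the population.* Put
$$U=U(\beta),\quad v=\beta-\hat\beta^o,\quad f=\Pi_Ue,\quad \Delta=v+f,\quad \tilde\beta=\beta^o+\Delta.$$
The vectors $\tilde\beta$ and $\beta$ agree on $U\cup\mathcal A^c$. Thus $\tilde\beta\in\Theta$ and $U\subset U(\tilde\beta)$. Write $\Psi$ and $D$ for the values at $(\tilde\beta,U)$.

By (4), $\|f\|^2\le o_p(1)D$. Since $\nabla Q(\beta^o)'f=0$, (1) gives
$$|\varphi(\Delta)-\varphi(v)|\le C\|f\|(\|v\|+\|f\|)\le o_p(1)(\|v\|^2+D).$$
Together with (5) and (6), this yields, uniformly in $\beta$,
$$\Psi\le o_p(1)(\|v\|^2+D).\tag{7}$$

*Step 3: use of the margin.* We have $\Psi\ge\delta D$. This also holds when $D=0$, by the definition of $\beta^o$. Likewise $\Psi(\beta^o+\Delta/2,\emptyset)\ge0$, so $\varphi(\Delta/2)\ge-N(\beta)$. By (2), $\varphi(\Delta)\ge c_0\|\Delta\|^2-2N(\beta)$, and hence $\Psi\ge c_0\|\Delta\|^2-D$. Combining the two bounds,
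$$(1+2/\delta)\Psi\ge c_0\|\Delta\|^2+D.$$
As $\|v\|^2\le2\|\Delta\|^2+o_p(1)D$, inequality (7) forces $v=0$ and $D=0$.

**Part (ii).** For some $\delta>0$ and all large $n$, there is a deterministic pair $(\tilde\beta,U)$ with $\Psi\le-\delta D<0$. Then $Q(\tilde\beta)+N(\tilde\beta)\le Q(\beta^o)+s\tau$. So $\Delta=\tilde\beta-\beta^o$ satisfies $[\Delta]\le C$.

*Step 1: choice of the pair.* We may assume that, for a constant $\delta_1>0$,
$$\Psi\le-\delta_1\gamma^2,\qquad\gamma^2:=\|\Delta\|^2+D>0.\tag{8}$$
This is clear if $c_0\|\Delta\|^2\le6D$. Otherwise, (2) and $\varphi(\Delta)\le D$ give
$$\Psi(\beta^o+\Delta/2,\emptyset)\le\tfrac32D-\tfrac{c_0}2\|\Delta\|^2\le-\tfrac{c_0}4\|\Delta\|^2,$$
and we replace the pair by $(\beta^o+\Delta/2,\emptyset)$.

*Step 2: transfer to the sample.* Put $f=\Pi_Ue$, $v=\Delta-f$ and $\beta=\hat\beta^o+v$. Again $\beta$ and $\tilde\beta$ agree on $U\cup\mathcal A^c$. By (4), $\|f\|=o_p(\gamma)$ and
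$$\nabla Q_n(\hat\beta^o)'v+v'\Omega v=\nabla Q(\beta^o)'\Delta+\Delta'\Omega\Delta+o_p(\gamma^2).$$

Let $\bar M$ be the envelope of Lemma 4, and put
$$h=\int_0^1(1-t)\,\ddot l(y,x'(\beta^o+t\Delta))\,dt\le\bar M.$$
Lemma 5 gives $\max_i(|x_i'e|+|x_i'f|)=o_p(1)$. The integral remainder in the expansion of $L_n(\hat\beta^o+v)$ is therefore at most $P_n\{(h+o_p(1)\bar M)(x'v)^2\}$.

We have $P_n\bar M(x'\Delta)^2=O_p(\gamma^2)$ by Markov's inequality, and $P_n\bar M(x'f)^2=o_p(\gamma^2)$ by Lemma 4. Also $(P_n-P)h(x'\Delta)^2=O_p(\gamma^2/\sqrt n)$ by Chebyshev's inequality. So the remainder is at most $Ph(x'\Delta)^2+o_p(\gamma^2)$, and
$$Q_n(\beta)-Q_n(\hat\beta^o)\le\varphi(\Delta)+o_p(\gamma^2).$$
By (8), with probability tending to one,
$$F_n(\beta)\le Q_n(\hat\beta^o)+s\tau+\Psi+o_p(\gamma^2)<Q_n(\hat\beta^o)+s\tau.$$

On $\mathcal O_n$ we have $U(\hat\beta^o)=\emptyset$, since $0<|\hat\beta^o_j|<t_j$ would give $\partial_jF_n(\hat\beta^o)\ne0$. On that event $\min_\Theta F_n=Q_n(\hat\beta^o)+s\tau$. Hence $\Pr(\mathcal O_n)\to0$. ∎

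The first lemma passes from the count $k(v)$ to the penalty $N(v)$ without an upper eigenvalue bound. It uses Maurey's random rounding argument; see Oliveira [2016] for a related use.

**Lemma 1.** *Let $\alpha_0,\alpha_1\ge0$. If $|\zeta'v|\le\{\alpha_0+\alpha_1k(v)\}^{1/2}\|v\|$ for all $v$, then for all $v$,*
$$|\zeta'v|\le C\{\alpha_0+\alpha_1N(v)/\lambda_1^2\}^{1/2}[v].$$

*Proof.* Independently for each $j\notin\mathcal A$ with $|v_j|<t_j$, replace $v_j$ by $\mathrm{sign}(v_j)t_j$ with probability $\pi_j=|v_j|/t_j$, and by $0$ otherwise. The resulting vector $\tilde v$ has mean $v$.

Since $\pi_j\le2J_j(v_j)/(a\lambda_1^2)$ and $\tau\ge a\lambda_1^2/2$, we have $Ek(\tilde v)\le CN(v)/\lambda_1^2$. Since $V_{jj}t_j^2\le Ka^2\lambda_1^2$,
$$E\|\tilde v\|^2\le\|v\|^2+\sum_jV_{jj}t_j^2\pi_j\le C[v]^2.$$
Apply the hypothesis to $\tilde v$, take expectations and use the Cauchy–Schwarz inequality. ∎

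The next lemma is a finite-class version of the multiplier inequality of Mendelson [2016], which we prove directly. Define
$$\|\zeta\|_*=\sup_{v\ne0}\frac{|\zeta'v|}{\{d+k(v)\log p\}^{1/2}\|v\|}.$$
Below, $S$ ranges over the nonempty subsets of $\mathcal A$ and of $\mathcal A^c$.

**Lemma 2.** *Let $(\eta_i,x_i)$ be i.i.d., where $\eta$ may depend on $x$, and let $\zeta=(P_n-P)\eta x$. For every sample size $n$,*
$$E\max_S\sup_{v\in E_S}\frac{|\zeta'v|}{\sqrt{|S|\log p}\,\|v\|}+E\|\zeta\|_*\le\frac{C\|\eta\|_{L_4}}{\sqrt n}.$$
*If $\log p\le n$, then also $\|v\|_n^2\le O_p(1)|S|\,\|v\|^2$, uniformly in $S$ and $v\in E_S$.*

*Proof.* Assume $\|\eta\|_{L_4}=1$. Take a $1/2$-net of the unit sphere of each $E_S$ with at most $5^{|S|}$ points, and give its points the weight $q_v=5|S|\log p$. Then $q_v\ge1$ and $\sum_ve^{-q_v}\le1$. A union bound shows that, for $Y_v\ge0$,
$$Ee^{Y_v}\le e^{Cq_v}\text{ for all }v\quad\Longrightarrow\quad E\max_vY_v/q_v\le C+2.\tag{9}$$

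For a net point $v$, put $u=x'v$, $T=(n/q_v)^{1/4}$, $u^\flat=u1\{|u|\le T\}$ and $u^\sharp=u-u^\flat$. By B2,
$$Ee^{(u^\flat/T)^4}\le1+2T^{-4}Eu^4\le e^{Cq_v/n},$$
$$Ee^{(u^\sharp)^2/(2K^2)}\le1+T^{-4}E\{u^4e^{u^2/(2K^2)}\}\le e^{Cq_v/n}.$$
Hence (9) gives
$$E\max_v\sum_i(u_i^\flat)^4\le Cn,\qquad E\max_vq_v^{-1}\sum_i(u_i^\sharp)^2\le C.\tag{10}$$
These bounds prove the last assertion on the nets, and hence on each $E_S$.

Now symmetrize with independent signs $\varepsilon_i$. By the Cauchy–Schwarz inequality and (10),
$$E\max_vq_v^{-1/2}\Big|\sum_i\varepsilon_i\eta_iu_i^\sharp\Big|\le C\sqrt n.$$
Let $\omega^2=\max_v\sum_i(\eta_iu_i^\flat)^2$. Then $E\omega^2\le Cn$, by $2(\eta u^\flat)^2\le\eta^4+(u^\flat)^4$ and (10). Given the data, apply (9) to $Y_v=q_v^{1/2}|\sum_i\varepsilon_i\eta_iu_i^\flat|/\omega$. This gives the same bound $C\sqrt n$ with $u^\flat$ in place of $u^\sharp$. Passing from the nets to the spheres bounds the first term of the lemma.

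For the second term, let $\tilde x=V_{\mathcal{AA}}^{-1/2}x_{\mathcal A}$. Then
$$E\sup_{v\in\mathbb R^{\mathcal A}}\frac{(\zeta'v)^2}{\|v\|^2}\le\frac1n\sum_jE\eta^2\tilde x_j^2\le\frac{Cd}n.$$
Every $v$ splits as $v_1+v_2$, with $v_1\in\mathbb R^{\mathcal A}$, $v_2\in E_{\mathrm{supp}(v)\setminus\mathcal A}$ and $\|v_1\|+\|v_2\|\le C\|v\|$. The bound on $E\|\zeta\|_*$ follows. ∎

**Lemma 3.** *The bounds (3) hold.*

*Proof.* Let $\mathcal B=\{\beta:[\beta]\le R\}$ and $\mathcal U=\{v/[v]:0<[v]\le R\}$. By Lemmas 1 and 2,
$$E\sup_{u\in\mathcal B\cup\mathcal U}|(P_n-P)\eta\,x'u|\le C\|\eta\|_{L_4}\Big(\frac dn+\frac{\log p}{n\lambda_1^2}\Big)^{1/2}=o(\|\eta\|_{L_4}).\tag{11}$$
For fixed $T>1$, $\beta\in\mathcal B$ and $u\in\mathcal U$, put
$$f_\beta=\ddot l(y,x'\beta)\min\{1,(T+1-|x'\beta|)_+\}\,1\{M(y)\le T\},\qquad g_u=\min\{(x'u)^2,T^2\}.$$
Then $f_\beta g_u\le\ddot l(y,x'\beta)(x'u)^2$, with equality outside an event of probability $C/T$. The two expectations thus differ by at most $C/\sqrt T$.

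The functions $f_\beta$ and $g_u$ are bounded and Lipschitz in $x'\beta$ and $x'u$, with constants depending only on $T$ and $K$. Write $4fg=(f+g)^2-(f-g)^2$ and use symmetrization and the Rademacher contraction inequality [Ledoux and Talagrand, 1991]. By (11) with $\eta$ an independent sign,
$$E\sup_{\beta,u}|(P_n-P)f_\beta g_u|\to0.$$
Letting $T\to\infty$ after $n\to\infty$ proves the first bound in (3).

For the second bound, expand $L_n$ and $L$ at $0$. Use the first bound, (11) with $\eta=\dot l(y,0)$, and $L_n(0)-L(0)=o_p(1)$. ∎

For a deterministic $\Delta$ with $\|\Delta\|\le R$, put
$$\bar M=1+CM(y)\exp\{C(|x'\beta^o|+|x'\Delta|)\}.$$
Take $C$ so large that $\bar M$ bounds $|\dot l|$, $\ddot l$ and the Lipschitz constant of $\ddot l$ on $|t|\le|x'\beta^o|+|x'\Delta|+2$. By Hölder's and Minkowski's inequalities, $\|\bar M\|_{L_9}\le C$, and $\|\tilde x\|_2$ has $L_q$ norm at most $C_q\sqrt d$ for every $q$.

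**Lemma 4.** *We have $\max_i\|\tilde x_i\|_2^2=O_p(d+\log n)$. Uniformly in $u\in\mathbb R^{\mathcal A}$ and $v\in\mathbb R^p$,*
$$P_n\bar M^2(x'u)^2\le O_p(1)\|u\|^2,\qquad\|v\|_n^2\le O_p(1)\{1+k(v)\}\|v\|^2.$$

*Proof.* B2 gives $Ee^{x'v}\le2\exp(K^2\|v\|_\Sigma^2/4)$. The matrix $B=E\tilde x\tilde x'$ satisfies $B\preceq I$ and $\mathrm{tr}B\le d$. For an independent standard Gaussian vector $g$,
$$Ee^{\|\tilde x\|_2^2/(2K^2)}=Ee^{g'\tilde x/K}\le2Ee^{g'Bg/4}\le2e^{d/2}.$$
A union bound gives the first claim.

Independent positive semidefinite $s\times s$ matrices $T_i$ satisfy [Tropp, 2016]
$$E\Big\|\sum_iT_i\Big\|_{op}\le2\Big\|\sum_iET_i\Big\|_{op}+C\log(2s)\,E\max_i\|T_i\|_{op}.$$
For $T_i=\bar M_i^2\tilde x_i\tilde x_i'/n$, the right side is at most $C+Cn^{-3/4}d\log(2s)$. This is bounded because $d=o(n^{2/3})$ and $s=o(n)$, which proves the second claim. The third follows from the second, Lemma 2 and the splitting $v=v_1+v_2$. ∎

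**Lemma 5.** *With probability tending to one, $\hat\beta^o$ exists and is unique. We have $\|e\|=O_p(\sqrt{d/n})$, and (4) holds. For any deterministic $U\subset\mathcal A$, $\max_i|x_i'\Pi_Ue|=o_p(1)$.*

*Proof.* Take $\Delta=0$ in $\bar M$. Let $\xi=(P_n-P)\dot l(y,x'\beta^o)x$, and define vectors in $\mathbb R^{\mathcal A}$ by
$$\psi_i=G_{\mathcal{AA}}^{-1}\{\dot l(y_i,x_i'\beta^o)x_i-\nabla L(\beta^o)\}_{\mathcal A},\qquad e_0=-\frac1n\sum_i\psi_i.$$

*Step 1: the linear term.* The $\psi_i$ are centered, and $\|\psi_i\|$ has $L_8$ norm at most $C\sqrt d$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, $\|\sum_{j\in I}\psi_j\|$ has $L_8$ norm at most $C\sqrt{nd}$ for any index set $I$. In particular $\|e_0\|=O_p(\sqrt{d/n})$.

Separate the $i$th summand of $e_0$ from the others, which are independent of $x_i$. This gives
$$\|x_i'\Pi_Ue_0\|_{L_8}\le C(d/n+\sqrt{d/n}).\tag{12}$$
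Hence $\max_i|x_i'\Pi_Ue_0|=O_p(n^{1/8}\sqrt{d/n})=o_p(1)$.

*Step 2: the remainder at $e_0$.* Put
$$\mathcal R(u)=\nabla L_n(\beta^o+u)-\nabla L_n(\beta^o)-H(\beta^o)u.$$
We claim that, uniformly in $v$,
$$|\mathcal R(e_0)'v|\le O_p(1)\{d/n+r_n\sqrt{k(v)}\}\|v\|.\tag{13}$$
Let $Y_i=\ddot l(y_i,x_i'\beta^o)x_ix_i'-H(\beta^o)$. By Taylor's formula and (12), $\mathcal R(e_0)'v$ differs from $-n^{-2}\sum_{i,j}v'Y_i\psi_j$ by at most
$$\{P_n\bar M^2(x'e_0)^4\}^{1/2}\|v\|_n=O_p(d/n)\|v\|_n.$$
The terms with $i=j$ contribute at most
$$n^{-1}\{P_n\bar M^2(x'\psi)^2\}^{1/2}\|v\|_n+Cn^{-1}\|e_0\|\,\|v\|=O_p(d/n)(\|v\|_n+\|v\|).$$

For the other terms we use the standard decoupling identity
$$\sum_{i\ne j}Y_i\psi_j=4E_I\Big(\sum_{i\in I}Y_i\Big)\Big(\sum_{j\notin I}\psi_j\Big),$$
where $I$ is a uniformly random subset of $\{1,\dots,n\}$. Given $I$ and $u=\sum_{j\notin I}\psi_j$, apply Lemma 2 to the observations in $I$, with $\eta=\ddot l(y,x'\beta^o)x'u$. Since $\|\eta\|_{L_4}\le C\|u\|$,
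$$E\Big\|n^{-2}\sum_{i\ne j}Y_i\psi_j\Big\|_*\le C\sqrt d/n.$$
These three bounds and Lemma 4 prove (13).

*Step 3: the oracle estimator.* The $\mathcal A$-part of $\nabla Q_n(\beta^o+e_0)$ equals that of $\mathcal R(e_0)$. By (13), it has dual norm $O_p(d/n)$ on $\mathbb R^{\mathcal A}$. By (1) and (3), with probability tending to one, $Q_n$ is strongly convex with respect to $\|\cdot\|$, with a constant modulus, on the unit ball of $\mathbb R^{\mathcal A}$ around $\beta^o$. So $\hat\beta^o$ exists and is unique, and $e_1=e-e_0$ satisfies $\|e_1\|=O_p(d/n)$.

By Lemma 4 and $d^3=o(n^2)$,
$$\max_i|x_i'\Pi_Ue_1|=O_p(\sqrt{d+\log n}\;d/n)=o_p(1).$$
With Step 1, this proves the last assertion of the lemma. Taking $U=\mathcal A$, it also gives
$$|\{\mathcal R(e)-\mathcal R(e_0)\}'v|\le\{P_n\bar M^2(x'e_1)^2\}^{1/2}\|v\|_n+C\|e_1\|\,\|v\|.$$
By Lemma 4, (13) therefore holds with $e$ in place of $e_0$.

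*Step 4: proof of (4).* The vector
$$\zeta=\nabla Q_n(\hat\beta^o)-\nabla Q(\beta^o)=\xi+Ge+\mathcal R(e)$$
vanishes on $\mathcal A$. Split $v=v_1+v_2$ as in Lemma 2, noting that $v_2=0$ when $k(v)=0$. Since $v_2'Ge=0$, Lemma 2 and Step 3 give
$$|\zeta'v|=|\xi'v_2+\mathcal R(e)'v_2|\le O_p(r_n)\sqrt{k(v)}\,\|v\|.$$
Lemma 1 turns this into $|\zeta'v|\le O_p(r_n/\lambda_1)[v]^2$.

Finally, $v'Ge_0=-\xi'v$ for $v\in E_U$. So Lemma 2 gives $\|\Pi_Ue_0\|\le O_p(1)\sqrt{|U|\log p/n}$, uniformly in $U$. Adding the bound on $e_1$ gives $\|\Pi_Ue\|\le O_p(r_n)\sqrt{|U|}$. As $r_n\ll\lambda_1$, (4) follows. ∎

## Proof of Corollary 1

Put $\nu_j=\rho_*+\lambda_2w_j$ for $j\in\mathcal A$. Then $\nu_j\le V_{jj}\le Kc_j^2$, and $\|v\|^2\ge\sum_{j\in\mathcal A}\nu_jv_j^2$ on $\Theta$. Taking $v=\beta^o$ and using (3.1) gives $s\lambda_1^2\to0$.

Suppose that a pair $(\beta,U)$ has $D>0$ and $\Psi<D/2$, and put $\Delta=\beta-\beta^o$. Then $Q(\beta)\le Q(\beta^o)+3s\tau/2$, so $\|\Delta\|\le C$. By (2), $\varphi(\Delta)\ge c_0\|\Delta\|^2-2b^2$.

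Since $\nu_jt_j^2\le Ka^2\lambda_1^2$, condition (3.1) gives $\nu_j\Delta_j^2\gg\tau$ uniformly over $j\in U$. For large $n$ we thus have $c_0\|\Delta\|^2\ge2\tau|U|$, and $\Psi\ge D-2b^2$. As $b^2=o(\tau)$, this is a contradiction if $D\ge\tau$.

If $D<\tau$, then $U=\emptyset$ and $|\beta_j|<t_j$ for all $j\notin\mathcal A$. Varying the $j$th coordinate of $\beta^o$ and using (1) gives
$$-b^2\le t\,\partial_jQ(\beta^o)+Ct^2V_{jj}\qquad(t^2V_{jj}\le1).$$
So $|\partial_jQ(\beta^o)|\le Cb\,c_j$. By convexity,
$$\varphi(\Delta)\ge-Cb\sum_{j\notin\mathcal A}c_j|\beta_j|\ge-o(1)N(\beta).$$
Hence $\Psi\ge(1-o(1))D$, again a contradiction. Thus $\Gamma\ge1/2$ for large $n$.

Now assume (3.2). Let $\beta\in\Theta$ satisfy $Q(\beta)\le Q(\beta^o)$, and put $t=\|(\beta-\beta^*)_{\mathcal A}\|_2$. Then $\|\beta\|_\Sigma\le C$, and B3 gives
$$0\ge Q(\beta)-Q(\beta^*)\ge ct^2-2\lambda_2w^*\|\beta^*\|_2\,t.$$
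It follows that $\|\beta^o-\beta^*\|_2=o(\lambda_1)$ and $b^2\le Q(\beta^*)-\inf_\Theta Q=o(\lambda_1^2)$. This implies (3.1). ∎

## Proof of Proposition 1

Take $l(y,t)=(y-t)^2/2$, $\lambda_2=0$, $w_j=1$ and $y=x'\beta^*+\epsilon$, with $\beta_j^*=s^{-1/2}$ for $j\le s$. In both models below, $\Sigma=I$, $E\epsilon x=0$ and $s\lambda_1^2\to0$. Thus $d=s$, and Corollary 1 gives $\liminf\Gamma\ge1/2$. On $\mathcal O_n$ we must have $|\partial_jL_n(\hat\beta^o)|\le\lambda_1$ for all $j\notin\mathcal A$. We show that this fails with probability tending to one.

(a) Let $s=1$, $p=n$, and let $(x,\epsilon)$ be standard Gaussian. Given the responses and the first covariate, the derivatives for $j\ge2$ are independent centered normal variables with variance $(1+o_p(1))/n$. Their maximum is $(\sqrt2+o_p(1))\lambda_1$.

(b) Let $s=\lfloor n^{3/5}\rfloor$ and $p=s+1$. Let $\epsilon,u_1,\dots,u_s$ be independent random signs. Put $x_j=(1+\epsilon/2)^{1/2}u_j$ for $j\le s$, and $x_p=1$. Then
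$$\partial_pL_n(\hat\beta^o)=-P_n\epsilon+(P_nx_{\mathcal A})'(P_nx_{\mathcal A}x_{\mathcal A}')^{-1}P_n\epsilon x_{\mathcal A}.$$
The sample covariance of an isotropic sub-Gaussian vector tends to $I$ in operator norm when $s/n\to0$ [Vershynin, 2018, Theorem 4.6.1]. The two vectors in the last term have length $O_p(\sqrt{s/n})$, and their inner product is
$$\frac s{n^2}\sum_i\epsilon_i(1+\epsilon_i/2)+O_p(\sqrt s/n)=(1+o_p(1))\frac s{2n}.$$
Since $P_n\epsilon=o_p(s/n)$, the derivative equals $(3/2+o_p(1))\lambda_1$. ∎

## Proof of Theorem 2

Let $\Delta\in\mathbb R^{\mathcal A}$ have group means $\bar\Delta_h$, and put $S_h=\sum_{j\in\mathcal A_h}(\Delta_j-\bar\Delta_h)^2$. Then
$$x'\Delta=\sum_hm_h\bar\Delta_h\bar x_h+\sum_h\sigma_h\sum_{j\in\mathcal A_h}(\Delta_j-\bar\Delta_h)\epsilon^x_j.$$
The second sum is centered and independent of $(y,(\bar x_h))$, while $x'\beta^o$ is a function of $(\bar x_h)$. With B3, this gives
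$$\tfrac12\Delta'G\Delta\ge\sum_h(\kappa_hS_h+c\,m_h^2\bar\Delta_h^2),\tag{14}$$
with equality when all $\bar\Delta_h$ vanish. By (1), $\varphi(\Delta)=(1+o(1))\Delta'G\Delta/2$ uniformly as $\|\Delta\|\to0$. The assumptions also give $\kappa_h/m_h\to0$ and $\kappa_ht_j^2=o(\tau)$, uniformly in $h$ and $j\in\mathcal A_h$.

Suppose first that $\limsup\Lambda<1$. Choose a group $h$ attaining the minimum, and $j\in\mathcal A_h$. Let $\Delta_j=-\beta^o_{(h)}$, let $\Delta$ equal $\beta^o_{(h)}/(m_h-1)$ on the rest of the group, and let it vanish elsewhere. Then $\Delta'G\Delta/2=\Lambda\tau\to0$. The pair $(\beta^o+\Delta,\{j\})$ shows that $\Gamma\le(1+o(1))\Lambda-1$, and Theorem 1(ii) applies.

Suppose next that $\liminf\Lambda>1$. Take any pair $(\beta,U)$, and let $\Delta$ be the $\mathcal A$-part of $\beta-\beta^o$. By Jensen's inequality, $Q(\beta)-Q(\beta^o)\ge\varphi(\Delta)$.

Let a group $h$ contain $u\ge1$ members of $U$. On these members $\Delta_j$ has a common sign, and
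$$|\Delta_j|\ge\theta_h:=|\beta^o_{(h)}|-t_j=(1-o(1))|\beta^o_{(h)}|.$$
Two applications of the Cauchy–Schwarz inequality give
$$u^2\theta_h^2\le\Big\{\sqrt{u(1-u/m_h)S_h}+u|\bar\Delta_h|\Big\}^2\le\Big\{\frac{u(1-u/m_h)}{\kappa_h}+\frac{u^2}{c\,m_h^2}\Big\}(\kappa_hS_h+c\,m_h^2\bar\Delta_h^2).$$
The $h$th term of (14) is therefore at least
$$\frac{u\kappa_h\theta_h^2}{1-1/m_h+\kappa_h/(c\,m_h)}\ge(1-o(1))\Lambda\tau u.$$

Since $s\tau\to0$, (1) and convexity along rays give a constant $C_2$ such that $\varphi(\Delta)\ge2s\tau$ whenever $\|\Delta\|^2\ge C_2s\tau$. For smaller $\Delta$, the quadratic approximation applies. In all cases,
$$\varphi(\Delta)\ge\min\{2,(1-o(1))\Lambda\}\,\tau|U|.$$
Since $\Psi\ge\varphi(\Delta)+N(\beta)-\tau|U|$, we get $\liminf\Gamma>0$, and Theorem 1(i) applies. ∎
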